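\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\Nb}{\mathcal{N}}

\begin{document}

\title{Changing Liars and Separating Links\\ in Repeated Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider $n$ players on a network. Each observes only her neighbors' actions and, at every stage, can send a real number to any group of neighbors. One player per stage may lie, not always the same one, and during play the liars can coordinate only through the network. We show that some protocol makes all actions known to all players, with probability one and bounded delay, if and only if the network is 2-connected and cannot be disconnected by deleting two \emph{adjacent} players. A delay below $3n^2$ then suffices. On every other network, some player cannot guess another's binary choice with worst-case error below $1/2$, however long the players talk. Thus 2-connectedness is not enough, contrary to a recent claim, and an extra link can do harm: every ring has such a protocol, and no ring with a single chord has one. For $k$ liars per stage we give a necessary condition and a sufficient one. Under full dimensionality the protocol yields a folk theorem, with sequential rationality after plays that have at most $k$ liars per stage.
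\end{abstract}

\noindent\textbf{Keywords:} Reliable communication, Networks, Private monitoring, Repeated games.

\medskip
\noindent\textbf{JEL Codes:} C72, C73, D83

\section*{Introduction}

When players observe only their neighbors, a standard route to a folk theorem is to let them talk until everybody knows what has been played, and then to proceed as under perfect monitoring. For the sake of sequential rationality, one wants the talk to work after earlier lies as well. This leads to a liar whose identity changes: one player may lie today and another tomorrow. Benso \cite{B}, building on Laclau, Renou and Venel \cite{LRV}, studies this problem when each player can address any subset of her neighbors and messages contain real numbers, which serve as authentication keys. Proposition~1 of \cite{B} states that, on every 2-connected network, news of a deviation reaches all players in bounded time.

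The same channels, however, are open to the liars. Today's liar can brief tomorrow's, either directly or by hiding information in a key that honest players pass on. We ask on which networks the truth can be spread nonetheless.

The answer is not a level of connectivity. With one liar per stage, all actions can be revealed exactly when the network is 2-connected and has no \emph{separating link}, that is, no pair of adjacent players whose removal disconnects it. The condition is not preserved when links are added. It holds for the square in Figure~\ref{fig} and fails once a diagonal is drawn, although honest players are free to ignore the diagonal. The reason is that its two endpoints can lie in turn and keep each other informed, so that together they sustain a fictitious version of everything that lies behind them.

\begin{figure}[h]
\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=1pt,minimum size=18pt}]
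\node[v] (s) at (0,0) {$s$}; \node[v] (p) at (1.4,0.9) {$p$};
\node[v] (q) at (1.4,-0.9) {$q$}; \node[v] (r) at (2.8,0) {$r$};
\draw (s)--(p)--(r)--(q)--(s);
\node[v] (S) at (5.5,0) {$s$}; \node[v] (P) at (6.9,0.9) {$p$};
\node[v] (Q) at (6.9,-0.9) {$q$}; \node[v] (R) at (8.3,0) {$r$};
\draw (S)--(P)--(R)--(Q)--(S); \draw (P)--(Q);
\end{tikzpicture}
\caption{On the left, $r$ can learn the actions of $s$. On the right, she cannot.}\label{fig}
\end{figure}

It follows that Proposition~1 of \cite{B} is false on networks with a separating link, and that no other protocol could restore it there. On the remaining 2-connected networks a new protocol is needed, because the one in \cite{B} is defeated on the square by a liar who reuses a key (Example~\ref{ex:reuse}). The difficulty is that honest players must relay numbers chosen by liars in order to expose them, and every such relay is a channel between liars. Our protocol lets the players locate the bottleneck at which two rival accounts of the play are being kept apart. They then run a single test across it, and the relay used in that test is open under only one of the two accounts. The protocol reveals the whole action profile of every stage. It extends to $k$ liars per stage, a case raised at the end of \cite{B}.

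Our negative results concern communication. They do not show that the payoff statement of \cite{B} fails on networks with a separating link. On the other 2-connected networks we recover that statement, with sequential rationality after plays that have at most one liar per stage.

\medskip
\noindent\textbf{Related literature.}
Folk theorems with monitoring along a network go back to Ben-Porath and Kahneman \cite{BK}, with public announcements, and to Renault and Tomala \cite{RT98}, who identified the role of 2-connectedness for Nash equilibria. Wolitzky \cite{W} studies when local talk can replicate public information.

The closest work is \cite{B} and \cite{LRV}, from which we take the changing liar, the group channels and the use of uniform real keys. In \cite{LRV} a single sender addresses a single receiver, and the designer may close channels. Our impossibility result therefore does not contradict their theorem that two disjoint paths suffice. For finitely many messages, our protocol gives another proof of that theorem when applied to the cycle formed by the two paths.

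In computer science, reliable transmission against a fixed set of faulty nodes is treated in \cite{DDWY} for private channels, and in \cite{FW,RT08} for messages heard by all neighbors. In the latter model an extra link lets honest messages be overheard. Here no honest player has to use the extra link, and against a fixed liar it would be harmless. Mobile faults are studied in \cite{OY} and, on general networks, in \cite{D}. Unlike the usual mobile adversary, ours cannot alter memories and has no memory of its own: each liar knows only her private history. We borrow full-information reports from \cite{PSL} and the device of wiring together two copies of a system from \cite{FLM}. The observation that authentication can carry hidden messages is due to Simmons \cite{S}.

\medskip
Section~\ref{sec:model} sets out the model and Section~\ref{sec:main} states the results. Section~\ref{sec:protocol} describes the protocol, and Section~\ref{sec:prop} collects the lemmas and two examples. The results are derived from these lemmas in Section~\ref{sec:proof}. The lemmas are proved in the appendices.

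\section{The model}\label{sec:model}

The data are as follows.
\begin{itemize}\renewcommand{\labelitemi}{-}
\item A set $N$ of $n\ge2$ players and an undirected graph $G$ on $N$. We write $\Nb_i$ for the set of neighbors of $i$, and $\Nb[i]=\Nb_i\cup\{i\}$.
\item For each player $i$, a finite action set $A_i$ with $|A_i|\ge2$ and a payoff function $u_i:\prod_jA_j\to\mathbb R$.
\item For each player $i$ and each nonempty $Z\subseteq\Nb_i$, a \emph{channel} $(i,Z)$. Its message set is an uncountable standard Borel space, as is the case in \cite{B}. Up to a Borel isomorphism, it is $[0,1)$.
\end{itemize}

At each stage $t=1,2,\dots$, every player simultaneously chooses an action $a_i^t$ and a message for each of her channels. The members of $Z$ all receive the message sent on $(i,Z)$. A message is \emph{private} if $|Z|=1$. The private history $h_i^t$ lists, up to stage $t$, the actions of the players in $\Nb[i]$ and the messages that $i$ has sent or received.\footnote{In \cite{B} a player also sees her own payoff. This does not affect our positive results, since payoffs are functions of actions. The negative results then hold, with the same proof, whenever payoffs do not depend on the actions of non-neighbors.}

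A strategy of $i$ consists of an action strategy $\sigma_i=(\sigma_i^t)_t$ and a communication strategy $\varphi_i=(\varphi_i^t)_t$. Both are Borel behavior strategies. We realize all random choices through private uniform \emph{seeds}, which are independent across players, across stages, and between actions and messages. A \emph{protocol} is a profile $\varphi$ of communication strategies. Fix an integer $k\ge1$.

\begin{definition}
A strategy profile $(\sigma,\psi)$ is \emph{admissible} for $\varphi$ if there is a \emph{schedule} $(B_t)_{t\ge1}$ of sets of at most $k$ players such that $\psi_i^t=\varphi_i^t$ whenever $i\notin B_t$. The members of $B_t$ are the \emph{liars} at stage $t$. The other players are \emph{obedient} at that stage.
\end{definition}

Actions are unrestricted, and any player, including the one who is to learn, may be a liar at some stages.

\begin{definition}
Under $\varphi$, player $r$ \emph{learns the actions of $s$ with delay $L$} if, for each $t$, some Borel function of $h_r^{t+L}$ equals $a_s^t$ with probability one under every admissible profile. The protocol is \emph{revealing} with delay $L$ if this holds for all $s$ and $r$.

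Player $s$ is \emph{hidden} from $r$ if, for every protocol and every Borel guess of $a_s^1$ based on the infinite private history of $r$, some admissible profile makes the guess wrong with probability at least $1/2$.
\end{definition}

Payoffs are normalized discounted sums with discount factor $\delta$. Let $V^*$ be the set of feasible payoff vectors that strictly exceed the independent minmax levels. We call $(\sigma,\varphi)$ a \emph{$k$-robust equilibrium} if the following holds for every player $i$, every stage $t$ and every profile admissible for $\varphi$: if that profile is used before $t$, and the opponents of $i$ use $(\sigma,\varphi)$ from $t$ on, then it is optimal for $i$ to use $(\sigma_i,\varphi_i)$ from $t$ on. Since her alternatives may depend on her private history, this is optimality at almost every such history under the induced beliefs. It is the form of sequential rationality discussed in \cite{LRV}. We make no claim about other histories.

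\section{The main result}\label{sec:main}

\begin{definition}
A set $X\subseteq N$ \emph{separates} $s$ from $r$ if they lie in different components of $G-X$. The graph is \emph{$m$-connected} if no set of fewer than $m$ players separates two players. A \emph{separating link} is a pair of adjacent players that separates two players.
\end{definition}

\begin{theorem}\label{thm:one}
Let $k=1$. If $G$ is 2-connected and has no separating link, there is a revealing protocol with delay less than $3n^2$. Otherwise, some player is hidden from another.

Moreover, every 2-connected $G$ has a single protocol such that, for each pair $s,r$, either $r$ learns the actions of $s$ with delay less than $3n^2$, or a link separates $s$ from $r$ and $s$ is hidden from $r$.
\end{theorem}

This is the case $k=1$ of the next result. Write $G[X]$ for the subgraph induced by $X$, and $\ell_X(x,y)$ for the distance in $G[X]$, which is infinite between different components.

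\begin{theorem}\label{thm:k}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] If a clique of at most $2k$ players separates $s$ from $r$, then $s$ is hidden from $r$. More generally, let $X$ separate $s$ from $r$, with $|X|\le2k$ and $G[X]$ connected or empty, and let $I$ be the component of $s$ in $G-X$. Suppose that every path between distinct $x,y\in X$ whose interior is nonempty and lies in $I$ has length at least $2\ell_X(x,y)$. Then $s$ is hidden from $r$.
\item[(b)] If $G$ is $2k$-connected, there are a protocol and a delay $L<3n^2$ with which $r$ learns the actions of $s$, for every pair $s,r$ not separated by a set $X$ of $2k$ players with $G[X]$ connected.
\end{enumerate}
\end{theorem}

The concluding section of \cite{B} conjectures that a modified protocol can handle $k$ liars on $2k$-connected networks. By (a) this fails for every $k$: take the complete graph on $2k+2$ players with one link removed. By (b) it holds whenever no separating set of $2k$ players induces a connected subgraph.

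\begin{corollary}\label{cor}
Suppose that $G$ has a revealing protocol with delay $L$ against $k$ liars per stage. Then every subgame-perfect payoff of the game with perfect monitoring, no public randomization and discount factor $\delta^{L+1}$ is a $k$-robust equilibrium payoff at $\delta$. In particular, if $V^*$ has nonempty interior, every $v\in V^*$ is a $k$-robust equilibrium payoff for all $\delta$ close enough to one.
\end{corollary}

\section{The protocol}\label{sec:protocol}

In this section $G$ is $2k$-connected and not complete, so that $n\ge2k+2$. A \emph{cut} is a set of exactly $2k$ players that separates two players. Each member of a cut $X$ has a neighbor in every component of $G-X$, since otherwise a smaller set would separate. Let $d$ be the largest diameter of a component of $G-X$ over all cuts $X$, with $d=0$ if there is no cut. Put
\[
W=3d+8,\qquad L=(n-2k)W .
\]
As $d\le n-2k-2\le n-4$, we have $L<3n^2$. Time is divided into consecutive \emph{blocks} of $W$ stages. The stages of a block are called \emph{steps} $0,1,\dots,3d+7$.

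Through a fixed Borel coding, each message is read as a list with one slot for a \emph{report} and further slots for data. Slots not mentioned below are left blank, and malformed entries are read as fixed defaults. A report of $i$ is read only on the channel $(i,\Nb_i)$, so all her neighbors read the same report. Phase~I runs at every stage. Phases~II and~III are repeated in every block.

\subsection*{Phase I: reports}

The \emph{record} of $i$ at date $t$ lists, for each stage up to $t$, the actions and reports of the players in $\Nb[i]$ and the yes/no \emph{marks} that $i$ has made in Phase~III. A report of $i$ at stage $t+1$ is any list in this format. An obedient player reports her true record at date $t$.

Records contain no keys, so there are finitely many of them at each date. A player's record is a function of her private history, whether or not she has been obedient.

\subsection*{Phase II: locating a cut}

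Reports quote earlier reports, so a record contains hearsay about what distant players reported at step $0$. We collect this hearsay in a set $V(\rho)$, defined for every list $\rho$ in the format of a record of $i$ at the end of step $u$.
\begin{itemize}\renewcommand{\labelitemi}{-}
\item If $u=0$, then $V(\rho)$ consists of the pairs $(j,m_j)$, where $j\in\Nb[i]$ and $m_j$ is the step-$0$ report of $j$ according to $\rho$.
\item If $u\ge1$, then $V(\rho)=\bigcup_{j\in\Nb[i]}V(\rho_j)$, where $\rho_j$ is the step-$u$ report of $j$ according to $\rho$.
\end{itemize}
At the end of step $2d+3$, player $i$ applies $V$ to her record. She lets $\Delta_i$ be the set of players who appear in it with at least two different reports.

Call $\Delta\subseteq N$ \emph{proper} if, for some cut $X$, it is the union of at least one but not all of the components of $G-X$. In that case $X$ is the set of players outside $\Delta$ with a neighbor in $\Delta$. For every proper $\Delta$ we fix a \emph{plan} in advance. It consists of a component $I$ of $G-X$ contained in $\Delta$, a component $O$ disjoint from $\Delta$, neighbors $x^I\in I$ and $x^O\in O$ of each $x\in X$, and a distinguished player $p\in X$.

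If $\Delta_i$ is proper, $i$ performs her part of Phase~III under the plan for $\Delta_i$. Otherwise she only sends reports for the rest of the block.

\subsection*{Phase III: the test}

Player $p^I$ declares the gate \emph{open} if the step-$1$ report of $p$ misquoted her own step-$0$ report, and \emph{closed} otherwise. The following moves are made for all $x\in X$ at once.
\begin{itemize}
\item \textbf{Challenge} (step $2d+4$). Player $x^O$ draws a key $\xi_x$ uniformly from $[0,1]$, using a separate seed for each key, and sends it privately to $x$.
\item \textbf{Echo} (step $2d+5$). Player $x$ sends the number she received on the channel $(x,\{x^I,x^O\})$. Player $x^O$ marks whether this echo equals $\xi_x$.
\item \textbf{Pooling} (the next $d$ steps). By private messages inside $I$, the members of $I$ share the echoes and the state of the gate. By private messages inside $O$, the members of $O$ share the keys.
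\item \textbf{Release} (step $3d+6$). If the gate is open, $x^I$ privately sends $x$ the list of all $2k$ echoes. If it is closed, she sends a blank.
\item \textbf{Answer} (step $3d+7$). Player $x$ privately passes to $x^O$ what she has just received from $x^I$. Player $x^O$ marks whether this answer equals $(\xi_y)_{y\in X}$.
\end{itemize}

\subsection*{The decoding rule}

A \emph{run} of length $T$ consists of sets of liars $B_1,\dots,B_T$ and of the records of all players at date $T$, such that these records have positive probability under some admissible profile whose schedule begins with these sets. There are finitely many profiles of records at date $T$. Hence, under every admissible profile, the schedule and the realized records almost surely form a run.

At date $t+L$, player $r$ considers all runs of length $t+L$ in which she has her actual record. If they all specify the same $a_s^t$, she outputs it. Otherwise she outputs a default action.

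\section{Properties}\label{sec:prop}

The first three lemmas concern the protocol of Section~\ref{sec:protocol}. They examine two runs of length $t+L$, called run $0$ and run $1$, which give $r$ the same record but disagree about $a_s^t$. Let $D(u)$ be the set of players whose records at date $u$ differ between the two runs. To keep $r$ out of this set, the liars must spend some block entirely on one cut.

\begin{lemma}\label{lem:block}
There are a block, a cut $X$ separating $s$ from $r$, and a proper set $\Delta$ associated with $X$, such that:
\begin{enumerate}
\item $D(u)=\Delta\cup X$ at every date $u$ of the block;
\item at each step of the block, the liars of run $0$ and the liars of run $1$ partition $X$ into two sets of size $k$;
\item each member of $X$ makes the same reports in both runs throughout the block, and $\Delta$ is the set of players whose step-$0$ reports differ between the runs.
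\end{enumerate}
\end{lemma}

\begin{proof} In Appendix~\ref{app:block}. \end{proof}

The players do not know which two runs are being confused. They find the cut all the same.

\begin{lemma}\label{lem:locate}
In that block, every player $i$ computes $\Delta_i=\Delta$ in both runs, and the gate is open in exactly one run.
\end{lemma}

\begin{proof} In Appendix~\ref{app:locate}. \end{proof}

When the gate is closed, the members of the cut can pass the test only by exchanging keys among themselves.

\begin{lemma}\label{lem:test}
The graph $G[X]$ is connected.
\end{lemma}

\begin{proof} In Appendix~\ref{app:test}. \end{proof}

Together, the three lemmas give the following.

\begin{proposition}\label{prop}
If no cut $X$ with $G[X]$ connected separates $s$ from $r$, then any two runs of length $t+L$ that give $r$ the same record agree on $a_s^t$.
\end{proposition}

The last lemma goes in the opposite direction. It applies to every graph and every protocol.

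\begin{lemma}\label{lem:hide}
Let $s,r,X$ be as in Theorem~\ref{thm:k}(a), and let $\varphi$ be any protocol. Let $\alpha^0,\alpha^1$ be two sequences of action profiles that differ only in the action of $s$ at stage $1$. For $\theta=0,1$ there is a probability distribution over admissible profiles that play $\alpha^\theta$, such that the two distributions induce the same law of the infinite private history of $r$.
\end{lemma}

\begin{proof} In Appendix~\ref{app:hide}. \end{proof}

\begin{example}[Reusing a key]\label{ex:reuse}
Consider the protocol of \cite{B} on the square in Figure~\ref{fig}. After a deviation by $s$, players $p$ and $q$ repeat the news for five stages, each time with a fresh key. When one of them lies, $s$ publishes the key attached to the lie. Player $r$ accepts news that she hears three times from the same neighbor, unless the other neighbor has by then produced the key of the first of these three messages.

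Let $p$ suppress the news at stages $1,2,5$ and let $q$ suppress it at stages $3,4$. At stage $3$, let $q$ reuse her key from stage $1$. Player $s$ obediently publishes that key at stage $4$, and at stage $5$ player $p$ presents it as evidence against the stage-$1$ message of $q$. Now $r$ has heard the news only twice from $p$, and the three messages of $q$ are discredited. She does not learn the news, contrary to Lemma~2 of \cite{B}. The same five moves defeat the six-stage protocol displayed in Section~3.2 of the preprint version of \cite{LRV}.
\end{example}

\begin{example}[Every connected cut can hide]\label{ex:sharp}
Let $F$ be any connected graph on a set $X$ of $2k$ players. Join every member of $X$ to every member of a clique $O$ of $2k$ further players. Let $I$ be the $k$-th power of a long cycle, which is $2k$-connected, and match $X$ with $2k$ vertices of $I$ at pairwise distance at least $4k$ in $I$.

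After fewer than $2k$ deletions, what remains of $I$ is connected, what remains of $X\cup O$ is connected, and some matching edge survives. So the network is $2k$-connected. By Theorem~\ref{thm:k}(a), every player in $I$ is hidden from every player in $O$. Thus the exception in Theorem~\ref{thm:k}(b) cannot be narrowed by any condition on $G[X]$ alone.
\end{example}

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
(a) A clique satisfies the general hypothesis, because $\ell_X(x,y)=1$ and a path with nonempty interior has length at least $2$. Fix a protocol and a guess, and apply Lemma~\ref{lem:hide}. The guess has the same law under the two distributions, while $a_s^1$ takes two different values. The two average error probabilities therefore add up to at least one. So one of them is at least $1/2$, and some admissible profile has error at least $1/2$.

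(b) If $G$ is complete, take $L=0$. Otherwise use the protocol of Section~\ref{sec:protocol}. Under an admissible profile, the schedule and the realized records almost surely form a run. By Proposition~\ref{prop}, all runs in which $r$ has her realized record specify the realized $a_s^t$. Her output is therefore correct almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If $G$ is not 2-connected, some clique of at most one player separates two players, and Theorem~\ref{thm:k}(a) applies. If $G$ is 2-connected, note that two players induce a connected subgraph exactly when they are adjacent. Hence each pair $s,r$ is covered by part (a) if a link separates it, and by part (b) otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We use the familiar division of the game into interleaved threads \cite{E,FIK}. Let $\tau$ be a subgame-perfect equilibrium with payoff $v$ at discount factor $\delta^{L+1}$. Two stages belong to the same thread if they are congruent modulo $L+1$. By the start of any stage, every player has decoded all earlier action profiles of its thread. Let the players follow the revealing protocol and, in each thread, apply $\tau$ to the decoded history of that thread. The payoff is
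\[
\sum_{j=1}^{L+1}\frac{(1-\delta)\delta^{j-1}}{1-\delta^{L+1}}\,v=v .
\]

Suppose that an admissible profile is used before stage $t$, and that from $t$ on only $i$ may depart from these strategies. The resulting profile is admissible, so all decoded histories are almost surely correct. From $t$ on, therefore, the opponents of $i$ play $\tau_{-i}$ at the true history of each thread, with seeds independent of the past. Conditional on the whole history before $t$, player $i$ obtains in each thread at most her continuation payoff under $\tau$, and she obtains exactly that payoff by conforming. Summing over the threads shows that conforming is optimal.

The last assertion follows from the theorem of Fudenberg and Maskin \cite{FM}: under perfect monitoring and without public randomization, if $V^*$ has nonempty interior, then each $v\in V^*$ is a subgame-perfect payoff for all discount factors close enough to one.
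\end{proof}

\section*{Concluding remarks and open problems}

For $k\ge2$ our two conditions do not meet. Among $2k$-connected networks, the undecided ones have a cut that is connected but not complete. There the liars must relay their briefings along the cut, while an honest test can travel through the rest of the network. Theorem~\ref{thm:k}(a) suggests that an exact condition will compare these travel times. We have also not determined what is possible when fewer than $2k$ players separate the network but Theorem~\ref{thm:k}(a) does not apply.

A second problem is the delay. On a ring our protocol needs order $n^2$ stages, the same order that \cite{B} proposes for the news of one deviation, while distance alone gives a linear lower bound. One cannot simply run many tests at once, since the relays of one test may carry the keys of another. We do not know whether linear delay is achievable with probability one.

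\appendix

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

\begin{proof}
A record contains all earlier records of the same player, so $D(u)$ is nondecreasing in $u$. We have $\Nb[s]\subseteq D(t)$ and $r\notin D(t+L)$. In particular $r\notin\Nb[s]$, so $\Nb_s$ separates $s$ from $r$, and $|D(t)|\ge2k+1$. Hence $D$ grows at no more than $n-2k-2$ of the stages $t+1,\dots,t+L$. These stages contain at least $n-2k-1$ complete blocks. Choose one in which $D$ does not grow. Write $D$ for its constant value, from the date preceding the block to the last date of the block.

Let $X$ be the set of members of $D$ that have a neighbor outside $D$, and let $\Delta=D\setminus X$. Since $\Nb[s]\subseteq D$, we have $s\in\Delta$. There is no link between $\Delta$ and $N\setminus D$, so $X$ separates $s$ from $r$, and $|X|\ge2k$.

Take $x\in X$. Her reports appear in the record of a neighbor outside $D$, so they are the same in both runs throughout the block. Her true records differ between the runs. At each step she is therefore a liar in at least one run. Each run has at most $k$ liars per step, and $|X|\ge2k$. Thus $|X|=2k$, and the two sets of liars partition $X$ into sets of size $k$. So $X$ is a cut, and $\Delta$ is a union of components of $G-X$ that contains $s$ but not $r$. This proves parts 1 and 2.

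Finally, every player outside $X$ is obedient in both runs. Her step-$0$ reports therefore differ exactly when she belongs to $D$. This proves part 3.
\end{proof}

\section{Proof of Lemma~\ref{lem:locate}}\label{app:locate}

\begin{proof}
Let $m_j^\theta$ be the step-$0$ report of $j$ in run $\theta$, and let $V^\theta=\{(j,m_j^\theta):j\in N\}$. Say that a player \emph{holds} a pair at step $u$ of a run if the pair belongs to $V(\rho)$, where $\rho$ is her true record at the end of that step. By part 3 of Lemma~\ref{lem:block}, the first assertion follows if, in both runs, every player holds exactly $V^0\cup V^1$ at step $2d+3$.

\emph{No other pair is held.} At step $0$, every pair held in run $\theta$ belongs to $V^\theta$. Every later report in the block, in either run, is the true record of its sender in one of the two runs. For senders outside $X$ this follows from obedience. A sender in $X$ makes the same report in both runs and is obedient in one of them. By induction on the step, only pairs in $V^0\cup V^1$ are held.

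\emph{All these pairs are held.} If $j$ is obedient at step $u+1$, then whatever she holds at step $u$ is held by all of $\Nb[j]$ at step $u+1$. Consider run $\theta$ and a component $C$ of $G-X$. For each $j\in C\cup X$, some member of $C$ holds $(j,m_j^\theta)$ at step $0$. The members of $C$ are obedient and $C$ has diameter at most $d$, so all of them hold all these pairs at step $d$. Each member of $X$ has a neighbor in every component. She therefore holds all of $V^\theta$ at step $d+1$ of run $\theta$.

At step $d+2$, some member of $X$ is obedient in run $0$ and some member is obedient in run $1$. Their reports carry $V^0$ and $V^1$ respectively, and both reports are made in both runs. Thus, in both runs, each pair in $V^0\cup V^1$ is held at step $d+2$ by a member of every component. It is held by all players outside $X$ at step $2d+2$, and by everybody at step $2d+3$.

\emph{The gate.} All players now use the same plan in both runs. The step-$1$ report of $p$ is the same in both runs and is truthful in one of them, where it quotes $p^I$ correctly. Since $p^I\in\Delta$, her step-$0$ report in the other run is different, so there she is misquoted.
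\end{proof}

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

\begin{proof}
Call the two runs \emph{open} and \emph{closed} according to the state of the gate. In both, all players have the same plan, and all players outside $X$ are obedient throughout the block. The members of $O$ lie outside $D$, so they make the same marks in both runs.

Each $x\in X$ is obedient at the echo step in one of the runs. In that run her echo is marked correct, so it is marked correct in both. Now take any play that produces the open run. Player $x^I$ hears the same echo as $x^O$, namely $\xi_x$. After pooling and release, every member of $X$ has therefore received the true list of keys. Some $x\in X$ is obedient at the answer step of the open run, and her answer is marked correct. Hence the answer of this player $x$ is also marked correct in the closed run.

Suppose that $G[X]$ is not connected. Let $Y$ be the component of $x$ in $G[X]$, and take $y\in X\setminus Y$. Fix an admissible profile, with the schedule of the closed run, under which the records of that run have positive probability. Hold all seeds fixed except the one from which $\xi_y$ is drawn in this block, and consider only the values of $\xi_y$ that produce those records. Nothing before the challenge step depends on $\xi_y$. From that step to the end of the block, a member of $Y$ observes only:
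\begin{itemize}\renewcommand{\labelitemi}{-}
\item actions, which are specified by the run;
\item messages sent by members of $Y$, since there is no link between $Y$ and $X\setminus Y$;
\item messages from players outside $X$. These consist of reports, which are specified by the run, of the keys $\xi_z$ for $z\in Y$, which are held fixed, and of blanks, because the gate is closed.
\end{itemize}
By induction on the steps, the private histories of the members of $Y$ are the same for all the values of $\xi_y$ under consideration. So is the answer of $x$. But this answer is marked correct, so its $y$-th entry equals $\xi_y$. At most one value of $\xi_y$ therefore produces the records of the closed run. By Fubini's theorem these records have probability zero, a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

\begin{proof}
Let $O=N\setminus(I\cup X)$. Then $r\in O$, and no player in $O$ is adjacent to a player in $I$. Split $X$ into sets $X_0,X_1$ of size at most $k$, and read their indices modulo $2$. Call a channel $(x,\{y\})$ with $x,y\in X$ \emph{internal}, and identify its message set with $[0,1)$.

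\medskip
\noindent\emph{Step 1: an auxiliary system.} Take one copy of each player in $O$, and two copies $j^0,j^1$ of each player $j\in I\cup X$. Copies with superscript $\theta$ observe the actions $\alpha^\theta$. The players in $O$ observe the same actions under $\alpha^0$ and $\alpha^1$. Every copy has her own independent seeds. For $x\in X$, the copy $x^\theta$ is \emph{active} at stage $t$ if $x\in X_{\theta+t}$, and \emph{passive} otherwise, so exactly one copy of $x$ is active. Messages are produced and delivered as follows.
\begin{itemize}\renewcommand{\labelitemi}{-}
\item A copy $j^\theta$ with $j\in I$ follows $\varphi$, and her messages go to the $\theta$-copies of their recipients.
\item A player in $O$ follows $\varphi$, and her messages go to all copies of their recipients.
\item The active copy of $x\in X$ follows $\varphi$. Her non-internal messages go to all copies of their recipients, and are entered in the histories of both copies of $x$ as the messages that $x$ sent.
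\item On an internal channel $(x,\{y\})$, copy $x^\theta$ sends to $y^\theta$ only. She sends the message prescribed by $\varphi$ if she is active, and an independent uniform number, called \emph{noise}, if she is passive.
\end{itemize}
Each copy has a well-defined private history of the original game. The players in $O$ and the $\theta$-copies together generate a play with actions $\alpha^\theta$, which we call \emph{world $\theta$}. The history of $r$ is the same in the two worlds. It remains to show that the law of each world is a mixture of laws of admissible profiles.

\medskip
\noindent\emph{Step 2: the liars.} Fix $\theta$, and call the copies with superscript $1-\theta$ \emph{virtual}. In world $\theta$ everybody follows $\varphi$ at stage $t$, except for the members of $B_t=X_{\theta+t+1}$. So there are at most $k$ liars per stage, and each member of $X$ lies at every second stage, exactly when her virtual copy is active.

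Let $\beta$ be a Borel injection of the set of finite private histories into $[0,1)$. If $x\in B_t$ sends the noise $\eta_{x,y,t}$ to $y$ in world $\theta$, define the \emph{pad}
\[
\pi_{x,y,t}=\eta_{x,y,t}-\beta(h_x^{t-1})\pmod 1 ,
\]
where $h_x^{t-1}$ is her history in world $\theta$. Conditional on all seeds and all virtual noise, $h_x^{t-1}$ is determined by the variables $\eta$ of earlier stages. Hence the pads are independent and uniform, and they are independent of the seeds and of the virtual noise.

Let $c$ be the collection of all virtual seeds, all virtual noise and all pads. It is independent of the seeds of the players of world $\theta$. Once $c$ is fixed, it can be written into the liars' strategies as a constant. On each internal channel a liar then sends $\beta(h_x^{t-1})+\pi_{x,y,t}$ modulo $1$. We call this message a \emph{briefing}: given $c$, it discloses her history to the recipient. On her other channels she must send what her virtual copy sends. The next step shows that she can.

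\medskip
\noindent\emph{Step 3: the liars know enough.} We claim that, if $x\in B_t$, the history of $x^{1-\theta}$ at date $t-1$ is a Borel function of $c$ and $h_x^{t-1}$. Since $c$ contains the virtual seeds, so are all the messages of $x^{1-\theta}$ at stage $t$.

We argue by induction on $t$. A briefing sent by $y$ at a stage $u<t$ discloses $h_y^{u-1}$. It therefore discloses all briefings that $y$ had received and, by the induction hypothesis, all messages of $y^{1-\theta}$ at stage $u$. In particular it discloses all non-internal messages of $y$ up to stage $u$.

Every member of $X$ lies at one of any two consecutive stages. So, along a shortest path of $G[X]$ from $y\ne x$ to $x$, briefings advance by at least one link every two stages. If $t>2\ell_X(x,y)$, then $h_x^{t-1}$ discloses a briefing sent by $y$ at some stage $u\ge t-2\ell_X(x,y)$. Thus
\begin{equation}\label{eq:know}
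\text{$x$ knows all non-internal messages of $y$ up to stage } t-2\ell_X(x,y).
\end{equation}

We now go through the history of $x^{1-\theta}$ at date $t-1$.
\begin{itemize}\renewcommand{\labelitemi}{-}
\item The actions in it are given by $\alpha^{1-\theta}$.
\item The messages from $O$, and the non-internal messages of members of $X$ including $x$, appear in $h_x^{t-1}$.
\item An internal message sent or received by $x^{1-\theta}$ is either virtual noise, which is part of $c$, or was sent by an active virtual copy $y^{1-\theta}$ at a stage $u<t$. In the second case $y\in B_u$. Either $y=x$, or $y$ briefed $x$ at stage $u$, so the message is known by the induction hypothesis.
\item The messages of the virtual copies in $I$ are determined by $c$ and by the non-internal messages of the members of $X$. Player $x$ knows her own. A message sent by $y\in X\setminus\{x\}$ at stage $u$ can affect what $x^{1-\theta}$ hears from $I$ by stage $t-1$ only if $u\le t-\lambda$, where $\lambda$ is the length of some path from $y$ to $x$ with nonempty interior in $I$. By hypothesis $\lambda\ge2\ell_X(x,y)$, so $x$ knows that message by \eqref{eq:know}.
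\end{itemize}
This proves the claim. For each value of $c$ we obtain an admissible profile with actions $\alpha^\theta$, after completing the liars' strategies by a default message wherever decoding fails. Drawing $c$ at random reproduces the law of world $\theta$.
\end{proof}

\begin{remark}
For $k=1$, lies at stage $1$ can be avoided, so that the action of $s$ is the only possible deviation at that stage. Let the two copies of each $x\in X$ share a single draw of all their stage-$1$ messages, and start the alternation at stage $2$. Statement \eqref{eq:know} is then empty for $t=2$. For $t\ge3$ it follows from the briefing that the other member of $X$, if there is one, sends at stage $t-1$. The rest of the proof is unchanged.
\end{remark}

\end{document}
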